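\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbf{K}}
\newcommand{\KDe}{\mathbf{KDe}}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SF}{\mathtt{SF}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{Left recursion and the decidability of products of density logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An expansion grammar is a finite set of rules $a\to a_1\cdots a_m$ with $m\geq1$, read as modal axioms $\Diamond_a p\to\Diamond_{a_1}\cdots\Diamond_{a_m}p$. The logics of density, weak density and bounded density arise in this way. We classify the two-dimensional products of all such logics. Decidability and the finite model property each hold exactly when at most one of the two grammars is left-recursive. The product finite model property holds exactly when neither is, and finite axiomatizability exactly when every rule has $m=1$. If both grammars are left-recursive, even the finite frames of the product form an undecidable class. In particular, the square of $\K+\Diamond p\to\Diamond\Diamond p$ is undecidable at modal depth~3. The usual interaction axioms do not account for this: for the logic of serial dense frames, the square is undecidable while the commutator is decidable.
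\end{abstract}

\section*{Introduction}

\paragraph{Context}
Grammar logics are undecidable in general \cite{FP}, but those defined by \emph{expansion axioms} $\Diamond_a p\to\Diamond_{a_1}\cdots\Diamond_{a_m}p$ are decidable by filtration. Gasquet \cite{G25} singles out the case $a=a_1$ as the hard one. There the axiom creates an infinite chain of intermediary worlds, all of them successors of a single world. Extending the windows of \cite{BG}, he finds loops along such chains ``in the width'', and obtains a polynomial space bound for the logics $\KDe(\Pi)$ of bounded density, whose axioms are $\Diamond_ip\to\Diamond_i\Diamond_{i+1}p$ for $i<\pi$. The method is applied to $n$-dense logics in \cite{G26}.

\paragraph{Motivation}
These logics are meant to describe time, and time is mostly used together with a second dimension, such as objects, space or knowledge. The standard way to add a dimension is the product \cite{GS1,GKWZ}. The logics $\K\times\K$ and $\K\times\Sfive$ are decidable and finitely axiomatizable. The classical undecidability results in dimension two use transitive or linear frames \cite{RZ,GKWZ05,HK}, global consequence \cite{Marx}, or an added diagonal constant \cite{HKK}. Expansion axioms never shorten a path, so one might expect them to behave like $\K$. There is one early warning: the predicate logic of serial dense frames with the Barcan formula is Kripke incomplete \cite{G95}. We know of no previous classification of products of expansion logics.

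\paragraph{Our result}
Let $G$ and $H$ be expansion grammars, whose rules always have a nonempty right-hand side. The behaviour of the product $\K(G)\times\K(H)$ of their logics depends on how many of the two are left-recursive (Theorem~\ref{thm:main}):
\begin{center}
\begin{tabular}{l|c|c|c}
left-recursive grammars & \ none\ \ & \ one\ \ & \ both\ \ \\ \hline
decidable & yes & yes & no\\
finite model property & yes & yes & no\\
product finite model property\ \ & yes & no & no
\end{tabular}
\end{center}
In the last case undecidability holds at a fixed modal depth, and one cannot decide whether a finite frame validates the product. The latter phenomenon is familiar from dimension three \cite{HHK}, while \cite{KM2} proves that it does not occur for $\mathbf{K4.3}\times\Sfive$.

Moreover, the product is finitely axiomatizable iff all rules have the form $a\to c$ (Theorem~\ref{thm:axioms}). Finally, the logic of serial dense frames has an undecidable square but a decidable commutator with itself (Theorem~\ref{thm:commutator}).

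\paragraph{Our contribution}
Left recursion, which is a technical difficulty in dimension one, turns out to be the exact border of decidability in dimension two. Two chains in the width multiply to an infinite grid at distance two from the root. The root then acts as a spy point in the sense of \cite{BS}, without any nominal, and tilings can be encoded as in \cite{Marx}. A saturation argument then collapses our model onto a finite frame, even when the tiling is aperiodic.

Conversely, a grammar without left recursion only needs frames of bounded tree-depth \cite{NO}. On these we adapt the quasimodel method of \cite{GKWZ}. The non-finite axiomatizability proof follows the pigeonhole pattern of \cite{KM1,HKKM}, with new frames. The decidability of the commutator rests on a combinatorial lemma on the free completion of squares and triangles.

\paragraph{Plan of the paper}
Section~\ref{sec:logics} defines the logics and Section~\ref{sec:basic} collects basic facts. Section~\ref{sec:grids} treats two left-recursive grammars. Section~\ref{sec:algo} gives an algorithm for the other cases, which is analysed in Section~\ref{sec:analysis}. Section~\ref{sec:axioms} deals with axiomatizability, and Section~\ref{sec:kde} with monomodal density and the commutator.

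\section{Expansion logics and their products}\label{sec:logics}

\paragraph{Syntax}
Alphabets are finite and nonempty. The formulas over an alphabet $A$ are
\[\phi:=p\mid\bot\mid\neg\phi\mid(\phi\wedge\phi)\mid\Box_a\phi\qquad(a\in A),\]
with the usual abbreviations. We write $d(\phi)$ for the modal depth, $\SF(\phi)$ for the set of subformulas, and $\Box_w$ for $\Box_{a_1}\cdots\Box_{a_m}$ when $w=a_1\cdots a_m$ (likewise $\Diamond_w$).

An \emph{expansion grammar} $G$ over $A$ is a finite set of rules $a\to w$ with $a\in A$ and $w\in A^+$. A rule is a \emph{unit} rule if $|w|=1$, and is \emph{proper} otherwise. The grammar is \emph{left-recursive} if $a\Rightarrow^*aw$ for some letter $a$ and some nonempty word $w$. This is easy to test. The \emph{left-corner graph} has an edge from $a$ to $a_1$ for each rule $a\to a_1\cdots a_m$, and $G$ is left-recursive iff some cycle of this graph uses a proper rule.

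\paragraph{Semantics}
In a frame $(S,(R_a)_{a\in A})$, let $R_w$ be the composition of the relations along $w$. A \emph{$G$-frame} satisfies $R_a\subseteq R_w$ for each rule $a\to w$ of $G$. These are exactly the frames of the logic $\K(G)$, which adds the axioms $\Diamond_ap\to\Diamond_wp$ to multimodal $\K$. The rule $a\to aa$ gives the logic $\KDe$ of dense frames, and the rules $i\to i\,(i{+}1)$ give $\KDe(\Pi)$.

From now on $G$ and $H$ are expansion grammars over disjoint alphabets $A$ and $B$. The \emph{product} $F\times F'$ of an $A$-frame and a $B$-frame has the pairs $(x,u)$ as worlds. Its \emph{horizontal} edges are $(x,u)R_a(y,u)$ for $xR_ay$, and its \emph{vertical} edges are $(x,u)R_b(x,v)$ for $uR_bv$. The logic
\[L=\K(G)\times\K(H)\]
consists of the formulas valid in every product of a $G$-frame and an $H$-frame. A \emph{product model} is a model on such a frame. A formula is \emph{satisfiable} if it is true somewhere in a product model.

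\paragraph{Decision problems}
Product models are the models of a two-sorted first-order sentence, so $L$ is recursively enumerable. The logic $L$ has the \emph{finite model property} (fmp) if each satisfiable formula is satisfied in a finite frame that validates $L$. It has the \emph{product fmp} if each satisfiable formula has a finite product model. Its \emph{finite frame problem} asks whether a given finite frame validates $L$.

\paragraph{Axiomatization}
The \emph{commutator} $[\K(G),\K(H)]$ is the least normal logic containing both logics and, for $a\in A$ and $b\in B$, the axioms
\[\Diamond_a\Diamond_bp\leftrightarrow\Diamond_b\Diamond_ap,\qquad \Diamond_a\Box_bp\to\Box_b\Diamond_ap.\]
It is included in $L$.

\section{Basic settings}\label{sec:basic}

We freely use p-morphisms, bisimulations and Sahlqvist completeness \cite{BRV}. In particular, if an equivalence relation on a product model is a bisimulation, then the quotient frame validates $L$ and the quotient map preserves truth.

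A \emph{tiling system} is a finite set $T$ with two binary relations $E_1$ and $E_2$. A \emph{tiling} of a finite or infinite rectangle of $\Z^2$ is a map $\tau$ from it to $T$ such that $\tau(I,J)\,E_1\,\tau(I+1,J)$ and $\tau(I,J)\,E_2\,\tau(I,J+1)$ wherever these are defined. We rely on three published results.
\begin{description}
\item[(F1)] It is undecidable whether a tiling system tiles $\Z^2$ \cite{Berger}. By compactness, it does iff it tiles $\nat^2$, iff it tiles all finite squares. So the systems that tile $\Z^2$ are not recursively enumerable.
\item[(F2)] $\K\times\K$ has the product fmp \cite{GS2}, \cite[Ch.~6]{GKWZ}.
\item[(F3)] If $G$ and $H$ have only unit rules, then $L=[\K(G),\K(H)]$. This is a case of the theorem on Horn axiomatizable logics \cite{GS1}, \cite[Ch.~5]{GKWZ}.
\end{description}

The following lemma describes the chains in the width of \cite{BG,G25}.

\begin{lemma}\label{lem:chain}
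Let $a\Rightarrow^*aw$ in $G$ and let $xR_ay_0$ in a $G$-frame. Then there are $y_1,y_2,\ldots\in R_a(x)$ with $y_{m+1}R_wy_m$ for all $m$.
\end{lemma}
\begin{proof}
We have $R_a\subseteq R_{aw}$. Apply this inclusion repeatedly.\qed
\end{proof}

A dense relation satisfies $R\subseteq R^m$ for all $m\geq1$. Hence a dense monomodal frame is a frame for every expansion grammar, once all letters are interpreted by its relation. We always regard dense frames in this way.

We shall often use the following frame $\D$. Its worlds are a root $r$ and the pairs $(x,k)\in\Q\times\Z$. The root sees the \emph{integer points}, i.e.\ those with $x\in\Z$. A point $(x,k)$ sees $(x',k')$ iff $k'=k$, $x'<x$, and no integer lies strictly between $x'$ and $x$. This frame is serial, acyclic and dense: the edge from $r$ to $(x,k)$ has the midpoint $(x+1,k)$. A path of length $\ell\geq1$ between integer points keeps $k$ and lowers $x$ by at least $1$ and at most $\ell$.

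\begin{lemma}\label{lem:nopfmp}
If $G$ is left-recursive, then $L$ lacks the product fmp.
\end{lemma}
\begin{proof}
Let $a\Rightarrow^*aw$ with $w$ nonempty, let $b\in B$, and consider
\[\Diamond_a\top\wedge\Box_a\Box_b\bigl(g\wedge(q\to\Box_w(g\to q))\bigr)\wedge\Box_a\Diamond_b\bigl(\neg q\wedge\Box_w(g\to q)\bigr).\]
This formula is satisfied in the product of $\D$ with the universal frame on $\Z$: at $((x,k),n)$ make $g$ true iff $x\in\Z$, and $q$ true iff $x<n$.

Suppose it holds in a finite product model. The chain of Lemma~\ref{lem:chain} has $y_i=y_j$ for some $i<j$. The last conjunct gives $v$ such that $\neg q\wedge\Box_w(g\to q)$ holds at $(y_j,v)$. By the second conjunct, $q$ holds successively at $(y_{j-1},v),\ldots,(y_i,v)$, a contradiction.\qed
\end{proof}

\section{Grids in the width}\label{sec:grids}

In this section both grammars are left-recursive. Fix $a\Rightarrow^*aw$ in $G$ and $b\Rightarrow^*bw'$ in $H$, with $w,w'$ nonempty, and let $N=\max(|w|,|w'|)$.

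A $w$-path of $\D$ may skip integer points, so we spread each tile over an $N\times N$ block. Given a tiling system $T$, a \emph{colour} is a triple $(i,j,t)$ with $0\leq i,j<N$ and $t\in T$. For colours $c=(i,j,t)$ and $c'=(i',j',t')$ we put:
\begin{itemize}
\item $c'\lhd_1c$ iff $j'=j$ and either ($i'<i$ and $t'=t$) or ($i'\geq i$ and $t'E_1t$);
\item $c'\lhd_2c$ iff $i'=i$ and either ($j'<j$ and $t'=t$) or ($j'\geq j$ and $t'E_2t$).
\end{itemize}
Take an atom $p_c$ for each colour. Let $\psi_T$ be the conjunction of ``exactly one $p_c$ is true'' with
\[\bigwedge_{\text{not }c'\lhd_1c}(p_c\to\Box_w\neg p_{c'})\ \wedge\bigwedge_{\text{not }c'\lhd_2c}(p_c\to\Box_{w'}\neg p_{c'}),\]
and let $\phi_T=\Diamond_a\top\wedge\Diamond_b\top\wedge\Box_a\Box_b\psi_T$. The modal depth of $\phi_T$ is at most $N+2$.

\begin{lemma}\label{lem:contract}
In a product model, let $(y_m)$ be a finite or infinite sequence with $y_{m+1}R_wy_m$, and $(v_n)$ an infinite sequence with $v_{n+1}R_{w'}v_n$. Suppose that $\psi_T$ holds at all $(y_m,v_n)$. Then the colour of $(y_m,v_n)$ has the form $(i_m,j_n,\tau(I_m,J_n))$, where $\tau$ is a tiling and
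\[I_m=|\{l<m: i_l\geq i_{l+1}\}|,\qquad J_n=|\{l<n: j_l\geq j_{l+1}\}|.\]
Moreover $\lfloor m/N\rfloor\leq I_m\leq m$, and likewise for $J_n$.
\end{lemma}
\begin{proof}
The colour of $(y_m,v_n)$ is $\lhd_1$-related to that of $(y_{m+1},v_n)$ and $\lhd_2$-related to that of $(y_m,v_{n+1})$. So its first component depends only on $m$, and its second only on $n$. From $m$ to $m+1$ the tile is unchanged if $I_{m+1}=I_m$, and follows $E_1$ otherwise. The same holds vertically. Finally, $i_m$ cannot increase $N$ times in a row.\qed
\end{proof}

For a tiling $\tau$ of $\Z^2$, let $M_\tau$ be the following model on $\D\times\D$. At a pair $((x,k),(u,k'))$ of integer points, put $X=x+k'$ and $Y=u+k$, and make true only the atom of the colour
\[\bigl(X\bmod N,\ Y\bmod N,\ \tau(\lfloor X/N\rfloor,\lfloor Y/N\rfloor)\bigr).\]
Elsewhere all atoms are false. The shifts by $k$ and $k'$ will matter only in Lemma~\ref{lem:finite}.

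\begin{lemma}\label{lem:tiling}
If $\tau$ tiles $\Z^2$, then $\phi_T$ holds at $(r,r)$ in $M_\tau$. If $\phi_T$ is satisfiable, then $T$ tiles $\Z^2$.
\end{lemma}
\begin{proof}
A $w$-path between coloured worlds of $M_\tau$ keeps $Y$ and lowers $X$ by some $\delta$ with $1\leq\delta\leq N$. Let $i=X\bmod N$. If $\delta\leq i$, the block is unchanged and the residue decreases. Otherwise we reach the previous block, with residue $i-\delta+N\geq i$. So the horizontal constraints hold, and the vertical ones are symmetric.

Conversely, if $\phi_T$ holds in a product model, Lemma~\ref{lem:chain} gives an infinite chain in each factor. Lemma~\ref{lem:contract} turns them into a tiling of $\nat^2$.\qed
\end{proof}

\begin{lemma}\label{lem:nofmp}
$L$ lacks the fmp.
\end{lemma}
\begin{proof}
Let the tiles be the pairs $(q,s)\in\{0,1\}^2$. Put $(q',s')E_1(q,s)$ iff $s=q'$, and $(q',s')E_2(q,s)$ iff $q=s'$. Every tiling satisfies
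\[q(I+1,J+1)=s(I+1,J)=q(I,J).\]
Let $\mathsf q$ and $\mathsf s$ be the disjunctions of the atoms $p_c$ whose tile has $q=1$, respectively $s=1$. Put
\[\theta=\Box_a\Box_b\psi_T\wedge\Diamond_a\Box_b\neg\mathsf s\wedge\Diamond_b\Box_a\mathsf q.\]
This formula is satisfiable. Restrict $\D$ to the root and the points $(x,0)$ with $x\geq0$, which is again a dense frame. Colour its square as above, using the tiling of $\nat^2$ with $q(I,J)=1$ iff $J\leq I$, and $s(I,J)=1$ iff $J<I$.

Let $\chi_0=\Box_b(\psi_T\wedge\neg\mathsf s)$ and $\chi_{m+1}=\Box_b\psi_T\wedge\Diamond_w\chi_m$. We claim that for every $m$, with $m^*=N(m+1)$, the logic $L$ contains
\begin{equation}\label{eq:nofmp}
\theta\to\Diamond_a(\chi_{m^*}\wedge\neg\chi_0\wedge\cdots\wedge\neg\chi_m).
\end{equation}
Let $\theta$ hold at $(x,u)$ in a product model, and let $(y_l)$ and $(v_n)$ be chains starting from witnesses of its two diamonds. Then $\chi_{m^*}$ holds at $(y_{m^*},u)$. In the tiling of Lemma~\ref{lem:contract} we have $q(I,0)=1$ for all $I$, hence $q(I,J)=1$ for $J\leq I$. Choose $n$ with $J_n=m+1$. Since $I_{m^*}\geq m+1$, the formula $\mathsf q$ holds at $(y_{m^*},v_n)$.

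Suppose that $\chi_l$ holds at $(y_{m^*},u)$ for some $l\leq m$. This gives a sequence $z_0,\ldots,z_l=y_{m^*}$ to which Lemma~\ref{lem:contract} applies, with the same vertical chain. The numbers $J_0,J_1,\ldots$ are unchanged, as they can be read from the colours at $y_{m^*}$. In the new tiling $s(0,J)=0$ for all $J$. Hence $q(0,J)=0$ for $J\geq1$, and $q(I,J)=0$ for $J>I$. The last column has index at most $l$, so $\mathsf q$ fails at $(y_{m^*},v_n)$. This contradiction proves the claim.

In a finite model, the extensions of the formulas $\chi_0\vee\cdots\vee\chi_m$ stabilize. If its frame validates $L$, then (\ref{eq:nofmp}) makes $\theta$ false everywhere.\qed
\end{proof}

The formula $\theta$ fixes an origin of the grid. The formula $\phi_T$ does not, and this allows finite models even for aperiodic tilings.

\begin{lemma}\label{lem:finite}
If $T$ tiles $\Z^2$, then $\phi_T$ is satisfied in a finite frame validating $L$.
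\end{lemma}
\begin{proof}
We enlarge both factors of $M_\tau$, keeping them dense, until the model has a bisimulation of finite index. Call the non-root worlds of the first factor \emph{columns}, those of the second \emph{rows}, and their pairs \emph{cells}.

\smallskip\noindent\emph{Labels.}
Label each cell of $M_\tau$ by the set $\lambda(x,u)$ of subformulas of $\psi_T$ true there, and let $C_0$ be the set of these labels. For $s,s'\in C_0$, put $s\to_1s'$ if they label the source and target of some horizontal edge. Define $\to_2$ in the same way from vertical edges.

Add four \emph{blanks} $(\alpha_1,\alpha_2)\in\{-,+\}^2$. Put also $s\to_is'$ whenever $s$ is a blank with $\alpha_i=-$ or $s'$ is a blank with $\alpha_i=+$. Each $\to_i$ is dense: on $C_0$ it is the image of a dense relation, and every blank has a loop. A $\to_i$-path that leaves $C_0$ enters the blanks with $\alpha_i=+$ and stays there.

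\smallskip\noindent\emph{Saturation.}
We maintain the following invariant: both factors are dense and acyclic, and $\lambda$ maps horizontal and vertical edges between cells to $\to_1$ and $\to_2$.

A \emph{column step} does the following for each existing cell $(x,u)$ and each $s$ with $\lambda(x,u)\to_1s$. It adds a new successor $x'$ of $x$, with $\lambda(x',u)=s$. It then gives each new edge a new midpoint, labelled in row $u$ by a $\to_1$-midpoint, and repeats this $\omega$ times. We say that these columns \emph{belong to} $u$. In each other existing row $v$ they get the label $(+,-)$ if there is a path from $v$ to $u$, and $(+,+)$ otherwise.

The invariant is preserved. New horizontal edges are correct in row $u$ by construction, and in the other rows because their target has $\alpha_1=+$. Consider a vertical edge from $v$ to $v'$ in a new column. If $v'$ equals or reaches $u$, then $v$ reaches $u$, and $v\neq u$ by acyclicity, so the source has $\alpha_2=-$. Otherwise the target has $\alpha_2=+$.

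\emph{Row steps} are symmetric. Alternate the two kinds of step $\omega$ times. In the limit, $\lambda$ satisfies the forth and back conditions at every cell. Make $p_c$ true exactly at the cells whose label is a member of $C_0$ containing $p_c$.

The formula $\phi_T$ still holds at $(r,r)$. Indeed, the two roots have no new successors. Also, the labels along a horizontal or vertical path between coloured cells all lie in $C_0$, and the edges inside $C_0$ respect the boxed subformulas of $\psi_T$.

\smallskip\noindent\emph{The quotient.}
Let $Y_0$ be the set of successors of the second root, and for a column $x$ let $\Lambda(x)=\{\lambda(x,v):v\in Y_0\}$. For an original column $(x,k)$, the shifts in $M_\tau$ give
\[\Lambda((x,k))=\{\lambda((x+m,0),(n,0)):m,n\in\Z\}.\]
The order automorphisms of $\Q$ that fix each integer preserve labels. So this set depends only on whether $x\in\Z$, which we call the \emph{kind} of the column.

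Every row is reached by a nonempty path from some member of $Y_0$, but from only one copy $\Q\times\{k\}$. Let $P=\{(+,-),(+,+)\}$. A new column $x'$ belonging to $u$ therefore has $\Lambda(x')=P\cup\{\lambda(x',u)\}$ if $u\in Y_0$, and $\Lambda(x')=P$ otherwise. It follows that, for any column $x$, the values of $\Lambda$ on the new successors of $x$ are exactly the sets
\[P\cup\{s'\}\qquad\text{with } s\to_1s' \text{ for some } s\in\Lambda(x).\]
New columns have only new successors. Each original column has original successors of both kinds.

Declare two columns equivalent if they are original and of the same kind, or new and with the same $\Lambda$. We have just shown that this is a bisimulation of finite index on the columns, and it preserves $\Lambda$. Do the same for rows. Finally identify $(x,r)$ with $(x',r)$ for equivalent columns, $(r,u)$ with $(r,u')$ for equivalent rows, and cells with equal labels. This is a bisimulation of finite index on a product model, and its quotient is the required frame.\qed
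\end{proof}

\section{The algorithm}\label{sec:algo}

In this section and the next, $H$ is not left-recursive and $G$ is arbitrary. Chains in the width then run in one direction only. We describe the other direction by finitely many codes.

\paragraph{Tree frames}
A \emph{tree frame} is a frame whose worlds are also arranged in a rooted tree of finite height, so that any two related worlds lie on a common branch. The tree edges need not be frame edges. The \emph{shape} of a world $u$ records its depth in the tree. It also records, for each $i$ up to that depth and each letter $b$, whether $uR_bu_i$ and whether $u_iR_bu$, where $u_i$ is the node of depth $i$ on the path from the root to $u$. The tree and the shapes determine the frame.

A \emph{tree map} preserves the root, the parent function and the shapes. It is therefore a homomorphism of frames.

\paragraph{Codes}
Let $c$ be a colouring of a tree frame by a finite set. The \emph{code} of $u$ under $c$ is the triple formed by the shape of $u$, the colour $c(u)$, and the set of codes of the children of $u$. The \emph{trace} of $u$ is the sequence of codes from the root to $u$. The code of $c$ is that of the root. For a given height and colour set there are finitely many codes and traces.

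A tuple of colourings is treated as one colouring by tuples. The code of $u$ under a tuple determines its code under each subtuple.

\paragraph{Quasimodels}
A \emph{quasimodel} for $\phi$ consists of a finite tree frame $U$ that is an $H$-frame, an arbitrary finite $A$-frame $X$, and colourings $c_x:U\to\wp(\SF(\phi))$ for $x\in X$. The following must hold for all $x,y\in X$, $u\in U$, $a\in A$ and $b\in B$, with formulas ranging over $\SF(\phi)$.
\begin{description}
\item[(Q1)] Each $c_x(u)$ obeys the truth tables of $\bot,\neg,\wedge$, and some $c_x(u)$ contains $\phi$.
\item[(Q2)] $\Box_b\psi\in c_x(u)$ iff $\psi\in c_x(v)$ for all $v\in R_b(u)$.
\item[(Q3)] If $\Box_a\psi\in c_x(u)$ and $xR_ay$, then $\psi\in c_y(u)$.
\item[(Q4)] If $\Box_a\psi\notin c_x(u)$, there are $x'R_ay'$ and $u'$ such that $\psi\notin c_{y'}(u')$ and the trace of $u'$ under $c_{x'}$ is that of $u$ under $c_x$.
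\item[(Q5)] If $xR_ay$ and $a\to w$ is in $G$, there are $x'R_wy'$ such that $(c_{x'},c_{y'})$ has the same code as $(c_x,c_y)$.
\end{description}

\paragraph{The procedure}
Given $\phi$, enumerate in parallel the members of $L$ and the finite structures of the above kind. Answer ``unsatisfiable'' if $\neg\phi$ appears, and ``satisfiable'' if a quasimodel for $\phi$ appears.

\section{Analysis of the algorithm}\label{sec:analysis}

\begin{lemma}\label{lem:tree}
Let $H$ not be left-recursive. If $\phi$ is satisfied in $F\times F'$ with $F'$ an $H$-frame, then it is satisfied in $F\times U$ for some tree frame $U$ that is an $H$-frame.
\end{lemma}
\begin{proof}
Let $\phi$ hold at $(x_0,u_0)$ and let $d=d(\phi)$. We build $U$ together with a map $f:U\to F'$ and a \emph{level} $\ell:U\to\{0,\ldots,d\}$. Start with one world of level $0$, mapped to $u_0$, and close under two operations.
\begin{enumerate}
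\item For each $u$ with $\ell(u)<d$, each $b$ and each $v'\in R_b(f(u))$, add a world $v$ with $f(v)=v'$ and $\ell(v)=\ell(u)+1$, and a \emph{seed} edge $uR_bv$.
\item For each edge $uR_bv$ with $\ell(u)<d$ and each rule $b\to b_1\cdots b_m$, choose a $b_1\cdots b_m$-path from $f(u)$ to $f(v)$. Copy it between $u$ and $v$ with $m-1$ new worlds, the $i$-th of level $\min(d,\ell(u)+i)$. Each pair of an edge and a rule is treated once.
\end{enumerate}
Finally, put a loop on every world of level $d$, and give all letters to every edge leaving such a world.

The result is an $H$-frame: edges leaving level $d$ have witnesses through the loop, and the others by operation~2. The level increases by at most one along each edge, and $f[R_b(u)]=R_b(f(u))$ when $\ell(u)<d$. Pull the valuation back along $f$. By induction, $(x,u)$ and $(x,f(u))$ agree on formulas of depth at most $d-\ell(u)$. So $\phi$ is satisfied in $F\times U$.

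Let the \emph{block} of a seed edge $uR_bv$ consist of $v$ and all worlds created from this edge by repeated use of operation~2. We bound its size. Let $\rho(b)$ be the largest number of proper rules on a walk from $b$ in the left-corner graph. Since $H$ is not left-recursive, $\rho(b)<|B|$. Give an edge $uR_bv$ the measure
\[(d-\ell(u))\,|B|+\rho(b).\]
A proper rule creates only edges of smaller measure: the first has a smaller $\rho$, and the others start at a higher level. Unit rules create at most $|B|$ edges on the same pair of worlds, none of larger measure. So block sizes have a bound $K$ that depends only on $H$ and $d$.

Hang the block of each seed edge $uR_bv$ as a chain below $u$. Every frame edge then lies on a branch. All worlds of the block have a higher level than $u$, so the tree has height at most $dK$.\qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Every satisfiable formula has a quasimodel.
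\end{lemma}
\begin{proof}
Take a model of $\phi$ on $F\times U$ as in Lemma~\ref{lem:tree}, and let $c_x(u)$ be the set of subformulas true at $(x,u)$. Conditions (Q1)--(Q5) hold with $F$ in place of $X$. Since there are finitely many codes and traces, a finite subframe $X$ of $F$ contains witnesses for all instances of (Q1), (Q4) and (Q5).

Now colour $U$ by the tuple $(c_x)_{x\in X}$. Keep the root and, below each kept node, one child for each code that occurs among its children. This gives a finite tree frame $U_0$. By induction from the leaves, kept nodes have the same codes in $U_0$ as in $U$.

Working down from the root, send each child of $u$ to the kept child of the image of $u$ that has the same code. This defines a tree map $U\to U_0$ that fixes $U_0$ and preserves traces. It carries the witnesses for the rules of $H$, and those for (Q1), (Q2) and (Q4), into $U_0$. Hence $X$ and $U_0$ form a quasimodel.\qed
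\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\phi$ has a quasimodel, then it is satisfiable, and it is satisfied in a finite frame validating $L$.
\end{lemma}
\begin{proof}
\emph{The vertical frame.} Let $\hat U$ consist of the pairs $(u,\bar n)$, where $\bar n$ is a sequence of natural numbers whose length is the depth of $u$. Its parent is obtained by taking the parent of $u$ and deleting the last number, and its shape is that of $u$. The projection $\pi:\hat U\to U$ is a p-morphism. Each infinite sequence of numbers gives, through its prefixes, an embedding of $U$ into $\hat U$. Every edge lies in the image of one of these, so $\hat U$ is an $H$-frame.

Write $\hat c=c\circ\pi$, and let $\Gamma$ be the group of bijective tree maps of $\hat U$. We have:
\begin{itemize}
\item[$(*)$] If colourings $c,c'$ of $U$ have the same code, then $\hat c=\hat c'\circ\delta$ for some $\delta\in\Gamma$. If moreover the trace of $\pi(v)$ under $c$ is that of $\pi(v')$ under $c'$, we can require $\delta(v)=v'$.
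\end{itemize}
Indeed, $\pi$ preserves codes, and a code that occurs among the children of a node of $\hat U$ occurs there exactly $\aleph_0$ times. So $\delta$ can be built from the root downwards by code-preserving bijections between sets of children, with one branch prescribed.

\smallskip\noindent\emph{The horizontal frame.} The worlds of $\hat X$ are the colourings $\hat c_x\gamma$ with $x\in X$ and $\gamma\in\Gamma$. Its $a$-edges are the pairs $(\hat c_x\gamma,\hat c_y\gamma)$ with $xR_ay$. Take such an edge and a rule $a\to w$. By (Q5) and $(*)$, there are $x'R_wy'$ and $\delta$ with $\hat c_x=\hat c_{x'}\delta$ and $\hat c_y=\hat c_{y'}\delta$. The map $z\mapsto\hat c_z\delta\gamma$ sends the $w$-path from $x'$ to $y'$ to a witness for our edge. So $\hat X$ is a $G$-frame.

\smallskip\noindent\emph{Truth.} In $\hat X\times\hat U$, make $p$ true at $(e,v)$ iff $p\in e(v)$. We show by induction that $\psi\in\SF(\phi)$ holds at $(e,v)$ iff $\psi\in e(v)$. The Boolean and vertical cases follow from (Q1) and (Q2), and one half of the horizontal case from (Q3).

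For the other half, let $e=\hat c_x\gamma$ and $\Box_a\psi\notin e(v)$. Apply (Q4) to $x$ and $\pi\gamma(v)$ to obtain $x',y',u'$. By $(*)$ there is $\delta$ with $\hat c_x=\hat c_{x'}\delta$ and $\pi\delta\gamma(v)=u'$. Then $e'=\hat c_{y'}\delta\gamma$ is an $a$-successor of $e$, and $\psi\notin e'(v)$. Thus $\phi$ is satisfiable.

\smallskip\noindent\emph{Finiteness.} The group $\Gamma$ acts on this model by the automorphisms $(e,v)\mapsto(e\gamma^{-1},\gamma v)$, so its orbits form a bisimulation. Each orbit contains some $(\hat c_x,v)$, and by $(*)$ it is determined by $x$ and $\pi(v)$. The quotient has at most $|X|\cdot|U|$ worlds.\qed
\end{proof}

\begin{lemma}\label{lem:pfmp}
If neither grammar is left-recursive, then $L$ has the product fmp.
\end{lemma}
\begin{proof}
Let $\phi$ be satisfiable. Applying Lemma~\ref{lem:tree} to each factor gives a product model on tree frames $U\times U'$. Let $t(x,u)$ be the set of subformulas true at $(x,u)$. Label $(x,u)$ by the shapes of $x$ and $u$ and by the matrix $(t(x_i,u_j))_{i,j}$, where $(x_i)$ and $(u_j)$ are the paths from the roots to $x$ and $u$.

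With the two \emph{child} relations and one atom per label, this is a model of $\K\times\K$. Its paths have bounded length and it has finitely many labels, so one formula describes its root up to bisimilarity. By (F2), that formula has a finite product model. Unravelling both factors gives finite trees $V,V'$ and a labelling of $V\times V'$ whose root is bisimilar to that of $U\times U'$. Every world on either side is then bisimilar to a world on the other.

In $U\times U'$, a step to a child in one coordinate keeps the shape of the other coordinate and extends the matrix. By bisimilarity the same holds in $V\times V'$. So the labels assign shapes to the nodes of $V$ and of $V'$, which become tree frames. If $t(y,v)$ denotes the last entry of the matrix at $(y,v)$, then every matrix lists the values of $t$ at the ancestors.

The frame $V$ is a $G$-frame. Indeed, the shape-labelled trees $U$ and $V$ are bisimilar. Any branch of $V$ is therefore matched by a branch of $U$, and this matching extends to a tree map $U\to V$. An edge of $V$ on that branch is the image of an edge of $U$, whose witnesses are mapped to witnesses. Likewise $V'$ is an $H$-frame.

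Finally, if $(y,v)$ is bisimilar to $(x,u)$, then
\[\{t(y',v):yR_ay'\}=\{t(x',u):xR_ax'\}.\]
For ancestors, and for the node itself, this is read from the common label. For descendants it follows from bisimilarity, because their shapes record the edge. The same holds vertically. By induction, $t$ gives the true subformulas in the product of the tree frames $V$ and $V'$, with atoms valued by $t$. So $\phi$ is satisfied there.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $G,H$ be any expansion grammars and $L=\K(G)\times\K(H)$.
\begin{enumerate}
\item If neither is left-recursive, $L$ is decidable and has the product fmp.
\item If exactly one is left-recursive, $L$ is decidable and has the fmp, but lacks the product fmp.
\item If both are left-recursive, $L$ is undecidable already at some fixed modal depth, it lacks the fmp, and its finite frame problem is undecidable.
\end{enumerate}
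\end{theorem}
\begin{proof}
The roles of $G$ and $H$ are symmetric. Items 1 and 2 follow from Lemmas~\ref{lem:complete}, \ref{lem:sound}, \ref{lem:pfmp} and~\ref{lem:nopfmp}. In item 3, undecidability follows from Lemma~\ref{lem:tiling} and (F1), and the lack of the fmp is Lemma~\ref{lem:nofmp}. By Lemmas~\ref{lem:tiling} and~\ref{lem:finite}, $T$ tiles $\Z^2$ iff $\phi_T$ is satisfied in a finite frame validating $L$. If such frames could be recognized, the systems tiling $\Z^2$ could be enumerated, contrary to (F1).\qed
\end{proof}

\section{Finite axiomatizability}\label{sec:axioms}

In a product, one intermediary world must serve all rows at once. We show that finitely many atoms cannot express this.

For $n\geq3$, let $W_n$ be the following frame. Its vertical relation is the equivalence with classes
\[Z_0=\{s_{ij}:1\leq i,j\leq n\},\qquad Z_l=\{l\}\times\{-,0,+\}\quad(1\leq l\leq n).\]
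Its horizontal relation $R$ is given by
\[s_{ij}\,R\,(l,\alpha)\text{ iff }l\notin\{i,j\}\text{ or }\alpha=0,\qquad (l,\alpha)\,R\,(l',\beta)\text{ iff }\alpha=-\text{ or }\beta=+.\]
All letters of $A$ denote the horizontal relation, and all letters of $B$ the vertical one. Let $L^*$ be the logic, in the same language, of the products of a dense frame with a universal frame. Then $L\subseteq L^*$.

\begin{lemma}\label{lem:bad}
If $G$ has a proper rule, then $W_n$ does not validate $L$.
\end{lemma}
\begin{proof}
Write the rule as $a\to cw$ with $w$ nonempty, and consider
\[\Diamond_a\top\wedge\Box_a\bigvee_i\Box_bz_i\wedge\Box_c\bigvee_j\Box_bz_j\wedge\bigwedge_{i,j}\Diamond_b\bigl(\Box_a(z_i\to o)\wedge\Box_c(z_j\to\Box_w\neg o)\bigr).\]
It holds on $Z_0$ when $z_l$ is true exactly on $Z_l$ and $o$ exactly at the points $(l,0)$. The diamond for $(i,j)$ is witnessed by $s_{ij}$.

Suppose it holds at $(x,u)$ in a product model. Take $y,y'$ with $xR_ay$ and $xR_cy'R_wy$. Take $i,j$ such that $\Box_bz_i$ holds at $(y,u)$ and $\Box_bz_j$ at $(y',u)$. If $(x,v)$ witnesses the diamond for $(i,j)$, then both $o$ and $\neg o$ hold at $(y,v)$. So the negation of the formula is in $L$.\qed
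\end{proof}

\begin{lemma}\label{lem:good}
If $n>2\cdot8^k$, then $W_n$ validates every formula of $L^*$ with at most $k$ atoms.
\end{lemma}
\begin{proof}
Fix a valuation of $k$ atoms. It agrees on three distinct classes $Z_{l_1},Z_{l_2},Z_{l_3}$, sign by sign. Let $W'$ be $W_n$ with all horizontal edges from $Z_0$ to $Z_{l_1}$ added. Each $s_{ij}$ already sees the whole of one of the three classes. So the equivalence that identifies $(l_1,\alpha)$, $(l_2,\alpha)$ and $(l_3,\alpha)$ is a bisimulation between the models on $W_n$ and $W'$. It remains to show that $W'$ validates $L^*$.

Let $E=\{1,\ldots,n\}\times\{1,2,3\}$, and write $i(e)$ for the first component of $e\in E$. Let $F$ consist of a root and the triples $(e,l,q)$ with $e\in E$, $1\leq l\leq n$ and $q\in\Q$. The triple $(e,l,q)$ sees the triples $(e,l',q')$ with $q<q'$. The root sees all $(e,i(e),0)$ and all $(e,l_1,q)$. This frame is dense, since an edge from the root to $(e,l,q)$ has the midpoint $(e,l_1,q-1)$.

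Let $F'$ be the universal frame on the pairs $(s,\vartheta)\in Z_0\times\Q^E$ such that
\[\{(i(e),\sgn\,\vartheta_e):e\in E\}=R(s)\quad\text{in }W_n.\]
Every $s$ occurs in such a pair. Each single coordinate $\vartheta_e$ can take any rational value: choose an $s$ that sees all of $Z_{i(e)}$, and give the two remaining signs to the two other coordinates with first component $i(e)$.

Map $F\times F'$ to $W'$ by
\[(\text{root},(s,\vartheta))\mapsto s,\qquad ((e,l,q),(s,\vartheta))\mapsto(l,\sgn(q+\vartheta_e)).\]
The vertical p-morphism conditions follow from the previous paragraph. The horizontal ones hold at the root by the definition of $F'$ and the added edges. They hold elsewhere because our relation on signs is the image of $(\Q,<)$ under the p-morphism $\sgn$. So $W'$ is a p-morphic image of $F\times F'$.\qed
\end{proof}

\begin{theorem}\label{thm:axioms}
The product $L$ is finitely axiomatizable iff $G$ and $H$ have only unit rules. If $G$ has a proper rule, no normal logic between $L$ and $L^*$ is axiomatizable with finitely many atoms.
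\end{theorem}
\begin{proof}
Axioms in $k$ atoms for such a logic would be valid in $W_n$ for large $n$, by Lemma~\ref{lem:good}. Then $W_n$ would validate $L$, contrary to Lemma~\ref{lem:bad}. The first statement follows by symmetry and (F3).\qed
\end{proof}

\section{Consequences on $\K+\Diamond p\to\Diamond\Diamond p$}\label{sec:kde}

For density and bounded density we can take $N=1$ in Section~\ref{sec:grids}.

\begin{corollary}
Let each of $L_1,L_2$ be $\KDe$ or a logic $\KDe(\Pi)$ with $\pi\geq1$. Then $L_1\times L_2$ is undecidable at modal depth $3$, lacks the fmp, and has an undecidable finite frame problem. The logic $L_1\times\K$ is decidable and has the fmp. None of $L_1\times L_2$, $L_1\times\K$ and $L_1\times\Sfive$ is finitely axiomatizable.
\end{corollary}

The logic $\KDe\times\Sfive$ is a notational variant of the one-variable fragment of the predicate logic of dense frames with constant domains, so the last statement complements \cite{G95}.

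For transitive logics such as $\mathbf{K4}$, the commutator is already undecidable \cite{GKWZ05}. We now show that density behaves differently. Let $\KDe^+=\KDe+\Diamond\top$.

The \emph{directions} are the forward ones $1,2$ and the backward ones $\bar1,\bar2$, where $R_{\bar i}$ is the converse of $R_i$. Both $i$ and $\bar i$ have \emph{axis} $i$. A pair $(\alpha,\beta)$ of directions with different axes is \emph{admissible} unless $\alpha$ is forward and $\beta$ is backward. By Sahlqvist's theorem, $[\KDe^+,\KDe^+]$ is the logic of the \emph{commutator frames}: those in which $R_1,R_2$ are serial and dense, and $R_{\alpha\beta}\subseteq R_{\beta\alpha}$ for all admissible pairs.

\paragraph{Free completion}
Starting from a single root, we build a graph by steps of three kinds. Each adds one new vertex $n$.
\begin{description}
\item[(P)] For a vertex $q_1$ and a forward direction $\alpha$, add $q_1R_\alpha n$.
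\item[(M)] For an edge $q_1R_\alpha q_2$, add $q_1R_\alpha nR_\alpha q_2$.
\item[(S)] For a \emph{corner} $q_1R_\alpha pR_\beta q_2$ with $(\alpha,\beta)$ admissible, add $q_1R_\beta nR_\alpha q_2$. This makes a square, and $p$ is the \emph{pivot}. The step is allowed only if the two edges of the corner are not both sides of a square made earlier.
\end{description}
Let $|v|$ be the undirected distance from the root to $v$. It never changes, because $q_1$ and $q_2$ are already at distance at most two. An admissible corner read backwards is admissible, so we always choose the names with $|q_1|\leq|q_2|$. Then $|n|=|q_1|+1$.

The edge $q_1n$ is \emph{firm} and the edge $nq_2$ is \emph{loose}. The \emph{premises} of a loose edge are the one or two old edges used by its step. Firm edges have \emph{rank} $0$. The rank of a loose edge is one more than the largest rank of its premises. The \emph{weight} of an edge $vv'$ is $|v|+|v'|$.

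\begin{lemma}\label{lem:rank}
An edge of weight $\sigma$ has rank at most $\sigma(\sigma+3)$.
\end{lemma}
\begin{proof}
A loose edge has weight $|q_1|+1+|q_2|$, and its premises have at most this weight. Equality requires a step (S) with $|p|=|q_1|+1$. Call such a step a \emph{slope}, a \emph{plateau} or a \emph{peak} according as $|q_2|-|p|$ is $1$, $0$ or $-1$. The premise $pq_2$ then has the same weight as the new loose edge. The premise $q_1p$ does so only for a peak.

A neighbour $q$ of $v$ is \emph{lower} if $|q|=|v|-1$. It is \emph{original} if it is lower and was joined to $v$ when $v$ was created. A vertex is \emph{$j$-simple} if it has exactly one original neighbour, its \emph{parent}, and is joined to it along axis $j$.

A vertex gains a lower neighbour after its creation only as the vertex $q_2$ of a slope. A slope with corner $q,p,v$, where $pv$ has axis $j$, creates a $j$-simple vertex with parent $q$, joined to $v$ along the other axis.

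\smallskip\noindent\emph{Claim 1. The pivot of a slope with corner $q,p,v$ is an original neighbour of $v$. Hence the parent of a $j$-simple vertex is its only lower neighbour along axis $j$.}

We use induction on time. Let $qp$ have axis $i$. If $p$ is not original, it was created by an earlier slope as an $i$-simple vertex with some parent $q'$, and $q'p$ and $pv$ are sides of that square. By the induction hypothesis $q=q'$, so the present step is not allowed. This proves the claim.

\smallskip
Put $\run_j(v)=1+\run_j(q)$ if $v$ is $j$-simple with parent $q$, and $\run_j(v)=0$ if $v$ is not $j$-simple. Clearly $\run_j(v)\leq|v|$.

\smallskip\noindent\emph{Claim 2. If $v'$ is a lower neighbour of $v$ along the axis other than $j$, then $\run_j(v')\geq\run_j(v)$.}

We use induction on $|v|$, and may assume that $v$ is $j$-simple with parent $p$. Then $v'$ is not original. By Claim~1 it was created by a slope with corner $q,p,v$. So $\run_j(v')=1+\run_j(q)\geq1+\run_j(p)=\run_j(v)$, which proves the claim.

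\smallskip
Let $e_0,\ldots,e_t$ be loose edges of the same weight $\sigma$, each a premise of the next. Weights are positive and never decrease along such a chain of premises, so it suffices to prove $t\leq\sigma+2$. For $k\geq1$, let step $k$ be the step that creates $e_k$, and $n_k$ its new vertex.

Suppose $\sigma$ is even. Then all these steps are plateaus, and the axes of the $e_k$ alternate. Fix $k\geq1$ and let $j$ be the axis of $e_{k-1}$, so that $n_k$ is $j$-simple. The pivot of step $k+1$ is not $n_k$, since by Claim~1 its corner would then belong to the square of step $k$. So $e_{k+1}$ joins $n_{k+1}$ to $n_k$, and by the same argument the pivot of step $k+2$ is $n_k$. The vertex $n_{k+2}$ is $j$-simple, and its parent is a lower neighbour of $n_k$ along the other axis. Claim~2 gives $\run_j(n_{k+2})>\run_j(n_k)$. These numbers lie between $1$ and $\sigma/2$, so $t\leq\sigma$.

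Suppose $\sigma=2h-1$. Then the steps are slopes and peaks, and by Claim~1 no two consecutive ones are slopes. A slope keeps the endpoint at distance $h$. Hence the pivot of each peak after the first is the vertex created by the preceding peak.

Let a peak have ends $q$ along axis 1 and $q'$ along axis 2. Its new vertex $n$ is joined to $q$ along axis 2 and to $q'$ along axis 1. Let the next peak have ends $v$ along axis 1 and $v'$ along axis 2. By Claim~1, either $v'=q$ or $v'$ was created by a slope with pivot $q'$ ending in $n$. In both cases $q'n$ and $nv'$ are sides of an earlier square, so $v\neq q'$. Thus $v$ was created by a slope with pivot $q$, and Claim~2 gives $\run_2(v)>\run_2(q)$. These numbers lie between $0$ and $h-1$. So there are at most $h$ peaks, and $t\leq2h+1=\sigma+2$.\qed
\end{proof}

\paragraph{Approximations}
Fix $\phi$, and put $d=d(\phi)$ and $\Delta=d+4d(2d+3)$. Let $\sim_k$ be $k$-bisimilarity for the atoms of $\phi$ and all four directions. An \emph{approximation} is a finite model in which:
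\begin{description}
\item[(A1)] every world has an $\alpha$-successor in each of the four directions $\alpha$;
\item[(A2)] $R_1$ and $R_2$ are dense;
\item[(A3)] if $(\alpha,\beta)$ is admissible and $sR_{\alpha\beta}t$, then $sR_{\beta\alpha}t'$ for some $t'\sim_\Delta t$.
\end{description}

\begin{lemma}\label{lem:approx1}
If $\phi$ is satisfied in a commutator frame, then it is satisfied in an approximation whose size has a bound computable from $\phi$.
\end{lemma}
\begin{proof}
We first give every world an $R_1$-predecessor. Add a copy $v^\circ$ of each world $v$, copy $R_2$ onto the new worlds, and let the $R_1$-successors of $v^\circ$ be $v^\circ$ and $v$. The result is a commutator frame with the old one as a generated subframe. Repeat this with the axes exchanged. We obtain a model of $\phi$ on a commutator frame satisfying (A1).

Take its quotient by $\sim_{\Delta+2}$, relating two classes when some representatives are related. Its size is computably bounded, and (A1) and (A2) are preserved. By induction on $k\leq\Delta+2$, if $x\sim_ky$ then $x\sim_k[y]$. For the back condition, an edge at $[y]$ comes from an edge at some $z\sim_{\Delta+2}y$, and $x\sim_kz$. Hence $x\sim_{\Delta+2}[x]$, and $\phi$ is satisfied in the quotient.

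For (A3), let $[x]R_{\alpha\beta}t$. Then $xR_{\alpha\beta}y$ for some $y\sim_\Delta t$. Thus $xR_{\beta\alpha}y$, and $t'=[y]$ is as required.\qed
\end{proof}

\begin{lemma}\label{lem:approx2}
If $\phi$ is satisfied in an approximation, then it is satisfied in a commutator frame.
\end{lemma}
\begin{proof}
We run the free completion and label each vertex $v$ by a world $f(v)$ of the approximation. The root is labelled by a world satisfying $\phi$.

Call an edge $vR_\alpha v'$ \emph{$k$-accurate} if $f(v)R_\alpha t$ for some $t\sim_kf(v')$, and the same holds for the edge read backwards. For $k<0$ this requires nothing. The first condition for $k+1$ already implies both conditions for $k$. We ensure that firm edges are mapped to edges of the approximation, and that edges of rank $\rho$ are $(\Delta-2\rho)$-accurate.

We apply (P) to every vertex $v$, once for each forward edge leaving $f(v)$, and label the new vertex by the target of that edge. Consider a step (M) or (S) whose premises are $k$-accurate, with $k\leq\Delta$. We must make its loose edge $(k-2)$-accurate. If $k<2$, we only need a label that fits the firm edge, and (A1) provides one. Let $k\geq2$.
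\begin{itemize}
\item For (M), we have $f(q_1)R_\alpha t\sim_kf(q_2)$. Let $f(n)$ be a midpoint of this edge, given by (A2).
\item For (S), the accuracy of the two premises gives $f(q_1)R_{\alpha\beta}t$ with $t\sim_{k-1}f(q_2)$. By (A3) there are $s,t'$ with $f(q_1)R_\beta sR_\alpha t'$ and $t'\sim_{k-1}f(q_2)$. Let $f(n)=s$.
\end{itemize}

Schedule the steps fairly. In the limit, both relations are serial and dense and every admissible corner belongs to a square, so we have a commutator frame. Let $v$ satisfy the atoms of $f(v)$.

By Lemma~\ref{lem:rank} and the choice of $\Delta$, all edges between vertices at distance at most $d$ from the root are $d$-accurate. It follows by induction on $\psi\in\SF(\phi)$ that $v$ and $f(v)$ agree on $\psi$ whenever $|v|+d(\psi)\leq d$. Indeed, successors of $f(v)$ are matched through the steps (P), and successors of $v$ through accuracy. So $\phi$ holds at the root.\qed
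\end{proof}

\begin{theorem}\label{thm:commutator}
The commutator $[\KDe^+,\KDe^+]$ is decidable, whereas the product $\KDe^+\times\KDe^+$ is undecidable.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:approx1} and~\ref{lem:approx2}, satisfiability in commutator frames is decided by inspecting finitely many finite models. Since $\D$ is serial, Lemma~\ref{lem:tiling} shows that $\phi_T$ is satisfied in a product of serial dense frames iff $T$ tiles $\Z^2$.\qed
\end{proof}

\section*{Conclusion}
For products of expansion logics, chains in the width preserve decidability as long as they run in one direction only. In three or more dimensions the grammar no longer matters: keeping one letter per factor gives a logic between $\K^n$ and $\Sfive^n$, which is undecidable \cite{HHK}.

Several questions remain. We have not determined the complexity of the decidable products, and recursive windows may be the right tool for $\KDe(\Pi)\times\Sfive$. We know no explicit infinite axiomatization of $\KDe\times\K$. Lastly, Lemma~\ref{lem:approx2} uses seriality to label vertices far from the root, so the decidability of $[\KDe,\KDe]$, and of $[\K(G),\K(H)]$ in general, is left open.

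\end{document}
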